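\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]

\newcommand{\Par}[1]{\medskip\noindent{\bf #1}~}
\newcommand{\pset}{\mathcal{P}}
\newcommand{\tset}{\mathcal{J}}
\newcommand{\Help}{\mathrm{Help}_{f,\ell}}
\newcommand{\KK}{\mathrm{KK}}
\newcommand{\FREE}{\mathrm{FREE}}
\newcommand{\DONE}{\mathrm{DONE}}
\newcommand{\act}[1]{\mathsf{#1}}
\newcommand{\var}[1]{\mathit{#1}}

\title{The Price of Crashes That Never Happen:\\
A Trade-off for the At-Most-Once Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the at-most-once problem, $m$ asynchronous crash-prone processes perform as
many of $n$ jobs as they can without repeating any. We ask how many jobs must be
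left undone when \emph{no} process crashes, and what is gained by leaving them.
We consider deterministic read/write algorithms that terminate whenever at most
$f<m$ processes crash. Among those that leave at most $\ell\le f$ jobs undone in
every failure-free execution, the best possible effectiveness under $f$ crashes is
\[
n-(f-\ell)\,\frac nm ,
\]
up to an additive term smaller than $2m$. Thus each single job given up in
failure-free executions recovers a whole share of $n/m$ jobs in the worst case.
For wait-free algorithms under $m-1$ crashes the optimum is $(\ell+1)n/m$, up to
the same term. In particular, a wait-free algorithm that always performs more than
$n-n/m$ jobs must leave at least $m-1$ jobs undone in some execution without
crashes. Our algorithm is explicit. The matching impossibility result combines a
simulation with the Lefschetz fixed-point theorem.
\end{abstract}

\section{Introduction}
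\label{sec:intro}

The \emph{at-most-once problem} of Kentros \emph{et al.}~\cite{KKNS09} asks $m$
asynchronous crash-prone processes, communicating through read/write registers,
to perform $n$ jobs so that no job is ever repeated. The \emph{effectiveness} of
an algorithm is the number of jobs it guarantees when at most $f$ processes crash.
It cannot exceed $n-f$, because a process may crash just before performing a job
and nobody else can then safely take that job. Kentros and Kiayias~\cite{KK13}
come close to this bound for $f=m-1$: their wait-free algorithm $\KK_m$ has
effectiveness $n-2m+2$.

Their paper also mentions the trivial algorithm, which hands $n/m$ jobs to each
process. It has effectiveness only $(m-f)n/m$. Yet it has a property that is not
claimed for $\KK_m$: if nothing fails, every job is performed. Where crashes are
rare this is the property a user will notice, and the bound $n-f$ places no
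restriction on failure-free executions. One might hope to have both guarantees,
for instance by following $\KK_m$ with a phase that collects the leftover jobs.
Failing that, one might hope to leave just one or two jobs behind.

We show that both hopes fail for deterministic wait-free algorithms, and we
determine what can be had instead. An algorithm that is allowed to leave $\ell<m$
jobs undone in failure-free executions can guarantee about $(\ell+1)n/m$ jobs
under $m-1$ crashes, and no more. The two sides of this trade-off are on different
scales. With ten processes and a million jobs, an algorithm that may leave nine
jobs undone when nobody crashes can guarantee $999{,}982$ jobs. One that may leave
only eight cannot guarantee more than $900{,}000$.

\Par{Related Work:}
The problem, the bound $n-f$ and optimal algorithms for two processes are due to
Kentros \emph{et al.}~\cite{KKNS09}. Kentros and Kiayias~\cite{KK13} give the
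wait-free algorithms $\KK_\beta$, $\beta\ge m$, of effectiveness $n-(\beta+m-2)$.
They also observe that test-and-set bits make optimal effectiveness easy to
obtain. Censor-Hillel~\cite{Hillel10} obtains it by randomization.

The closest earlier result is that of Kentros, Kari and Kiayias~\cite{SCA12} on
the \emph{strong} at-most-once problem, where jobs may be lost only on account of
participating processes that crash. They prove that this problem has consensus
number~$2$, so it has no deterministic wait-free read/write solution. This excludes
an algorithm that loses nothing whenever no participant crashes. It does not
exclude one that loses a single job, and it gives no quantitative trade-off. We
know of no earlier study of such a trade-off.

Other problems also measure unused items. Chlebus and Kowalski~\cite{CK08} assign
names from an infinite supply in the presence of crashes, and show that the optimal
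number of names never assigned by a non-blocking algorithm is $m-1$. The resource
controllers of Afek \emph{et al.}~\cite{AAPS96} grant a bounded number of permits
in a network, with bounded waste.

Two extreme cases of our impossibility result are within reach of known arguments.
The case $\ell=0$ is a connectivity argument of the kind developed for a single
crash by Biran \emph{et al.}~\cite{BMZ90} and by Taubenfeld and Moran~\cite{TM96}.
The case $f=m-1$, $\ell=m-2$ can be derived from the impossibility of strong
symmetry breaking~\cite{AP16}, as we show in Section~\ref{sec:allf}. For the general
case we use the simulation of Borowsky \emph{et al.}~\cite{BGLR01} and the
asynchronous computability theorem of Herlihy and Shavit~\cite{HS99} (see Attiya
and Paz~\cite{AP26} for a recent alternative characterization of wait-free
solvability). Our geometric step is related in spirit to Karasev's central point
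theorem for maps into low-dimensional spaces~\cite{Karasev12}, although we do not
use that theorem.

Our algorithm is assembled from known parts. Announcing a job and then checking for
conflicts, and choosing jobs by rank, come from $\KK_\beta$ and from the renaming
algorithm of Attiya \emph{et al.}~\cite{ABDPR90}. The tickets that limit the number
of helping processes are a one-shot form of $\ell$-exclusion~\cite{ADGMS94}, in
the style of Lamport's bakery algorithm~\cite{Lamport74}.

\Par{Contributions:}
All our results concern deterministic algorithms that use atomic read/write
registers. Call an algorithm \emph{$f$-terminating} if every process that does not
crash terminates whenever at most $f$ processes crash. For $f=m-1$ this is
wait-freedom. The \emph{failure-free loss} of an algorithm is the largest number of
jobs it leaves undone in a fair execution without crashes. Let $E^*(n,m,f,\ell)$ be
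the best effectiveness under $f$ crashes of an $f$-terminating algorithm with
failure-free loss at most $\ell$. We prove that for all $0\le\ell\le f<m\le n$,
\begin{equation}
\label{eq:main}
n-(f-\ell)\left\lceil\frac nm\right\rceil-(m+\ell-1)
\;\le\; E^*(n,m,f,\ell)\;\le\; n-(f-\ell)\,\frac nm .
\end{equation}
The two sides differ by at most $m+f-1$.

The left inequality is achieved by an algorithm that we call $\Help$. For $f=m-1$
it is wait-free, while for smaller $f$ its processes may wait for one another. At
$\ell=f=m-1$ it matches the effectiveness $n-2m+2$ of $\KK_m$. We do not try to
optimize its work.

The right inequality is our main result. At $\ell=0$ it says that, when $m$ divides
$n$, the trivial algorithm is optimal among $f$-terminating algorithms that perform
all jobs in failure-free executions. At $\ell=f-1$ it says that an $f$-terminating
algorithm of effectiveness above $n-n/m$ performs at most $n-f$ jobs in some
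failure-free execution. For such algorithms, the loss that~\cite{KKNS09} derives
from $f$ crashes is already forced by the possibility of these crashes.

Finally, we show that a wait-free algorithm with failure-free loss below $m-1$
cannot exceed the trivial effectiveness $(m-f)n/m$ for all $f\ge1$ simultaneously.

\Par{Outline:}
Section~\ref{sec:model} gives the model and the definitions.
Section~\ref{sec:alg} describes algorithm $\Help$ and Section~\ref{sec:analysis}
analyzes it. Section~\ref{sec:upper} proves the upper bound on effectiveness.
Section~\ref{sec:allf} considers all values of $f$ at once, and
Section~\ref{sec:conclude} lists open questions.

\section{Model, Definitions, and Efficiency}
\label{sec:model}

We use the model of~\cite{KKNS09,KK13} and add one measure of efficiency.

\subsection{Model and Adversary}

There are $m\ge2$ processes, with identifiers in $\pset=\{1,\dots,m\}$, and
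$n\ge m$ jobs, with identifiers in $\tset=\{1,\dots,n\}$. Each process is a
deterministic sequential automaton. In one step it reads or writes an atomic
register, computes locally, or performs a job. The action $\act{do}_{p,j}$ denotes
that process $p$ performs job $j$. We do not restrict the number or size of the
registers, or who may write them. A process that \emph{terminates} takes no further
steps.

An adversary chooses the order of the steps and may crash a process at any time,
including before its first step. An execution is \emph{fair} if every process
crashes, terminates, or takes infinitely many steps. It is \emph{failure-free} if it
is fair and has no crashes. A process that does not crash is \emph{correct}.

A \emph{snapshot object} has one cell per process. A process can write its own cell
and can \emph{scan} all cells atomically. Snapshot objects have wait-free
linearizable implementations from registers~\cite{AADGMS93}. Conversely,
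multi-writer registers have such implementations from single-writer
ones~\cite{VA86}, and hence from a snapshot object. We use both facts.

\subsection{At-Most-Once Problem, Effectiveness and Failure-Free Loss}

An algorithm \emph{solves the at-most-once problem} if no execution contains two
$\act{do}$ actions for the same job. We write $Do(\alpha)$ for the number of jobs
performed in execution $\alpha$.

\begin{definition}[\cite{KKNS09}]
The \textbf{effectiveness} $E_A(n,m,f)$ of algorithm $A$ is the minimum of
$Do(\alpha)$ over the fair executions $\alpha$ of $A$ with at most $f$ crashes.
\end{definition}

\begin{definition}
The \textbf{failure-free loss} of algorithm $A$ is $n-E_A(n,m,0)$.
\end{definition}

\begin{definition}
Algorithm $A$ is \textbf{$f$-terminating} if every correct process terminates in
every fair execution with at most $f$ crashes. It is \textbf{wait-free} if it is
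$(m-1)$-terminating.
\end{definition}

Without a termination requirement there would be no trade-off. After running
$\KK_m$, process~$1$ could wait until all other processes report that they have
finished, and then perform the remaining jobs. This loses nothing in failure-free
executions, but a single crash can leave process~$1$ waiting forever.

The \emph{rank} of an element in a set of integers is its position in increasing
order, starting from~$1$. For $x\in\mathbb{R}^m$ and $S\subseteq\pset$ we write
$x(S)=\sum_{p\in S}x_p$.

\section{Algorithm $\Help$}
\label{sec:alg}

Fix $0\le\ell\le f<m$. Split $\tset$ into \emph{shares} $J_1,\dots,J_m$ of size at
most $\lceil n/m\rceil$, and define the \emph{target}
\[
T=n-(f-\ell)\lceil n/m\rceil-(m+\ell-1).
\]
The algorithm appears in Figure~\ref{fig:alg}. A process first makes one pass over
its own share. It then joins a queue for $\ell$ positions as a \emph{helper}.
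Helpers take jobs from any share until the target is reached. After that, every
process makes a second pass over its own share and terminates.

Only helpers touch the shares of others, and each of them can spoil the second pass
for at most one job. This bounds the failure-free loss. To prevent all helping, the
adversary must crash $\ell$ processes in the queue. These have already been through
their shares, so only $f-\ell$ crashes remain with which to destroy a share.

\begin{figure}[ht]
\hrule\smallskip
{\small
\begin{tabbing}
000\quad\=\quad\=\quad\=\kill
{\bf $\Help$ for process $p$:}\\
01\>{\bf for} each $j\in J_p$: $\act{attempt}(j)$\\
02\>$\var{ticket}_p\gets0$\\
03\>scan; \ $\var{ticket}_p\gets|\{q:\var{ticket}_q\ne\bot\}|$\\
04\>{\bf loop}\\
05\>\>scan; \ {\bf if} $|\DONE|\ge T$ {\bf then} go to line 09\\
06\>\>{\bf if} $\var{helper}_p=1$ {\bf then}\\
07\>\>\>$\act{attempt}(j)$, where $j$ has rank
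   $h_p=|\{q\le p:\var{helper}_q=1\}|$ in $\FREE_p$\\
08\>\>{\bf else if} fewer than $\ell$ processes are ahead of $p$ {\bf then}
   $\var{helper}_p\gets1$\\
09\>{\bf for} each $j\in J_p$: $\act{attempt}(j)$\\
10\>terminate\\[1ex]
{\bf $\act{attempt}(j)$ for process $p$:}\\
11\>$\var{next}_p\gets j$\\
12\>scan\\
13\>{\bf if} $j\in\FREE_p$ {\bf then} $\{\,\act{do}_{p,j}$; \
   $\var{done}_p\gets\var{done}_p\cup\{j\}\,\}$\\
14\>$\var{next}_p\gets0$
\end{tabbing}}
\hrule
\caption{Algorithm $\Help$. Expressions are evaluated on the latest scan of $p$.}
\label{fig:alg}
\end{figure}

\Par{Shared Variables.}
The processes share one snapshot object. The cell of process $p$ has four fields.
The field $\var{next}_p$, initially $0$, is the job that $p$ currently announces.
The set $\var{done}_p$, initially empty, lists jobs that $p$ has performed. The
field $\var{ticket}_p\in\{\bot,0,1,\dots,m\}$, initially $\bot$, gives the place of
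$p$ in the queue. The bit $\var{helper}_p$, initially $0$, tells whether $p$ is a
helper.

\Par{Derived Quantities.}
For any contents of the object we set
\[
\DONE=\bigcup_{q\in\pset}\var{done}_q,\qquad
\FREE_p=\tset\setminus\bigl(\DONE\cup\{\var{next}_q:q\ne p\}\bigr).
\]
The set $\DONE$ only grows, and all its jobs have been performed. Process $q$ is
\emph{ahead of} $p$ if $\var{ticket}_q\ne\bot$ and $(\var{ticket}_q,q)$ is
lexicographically smaller than $(\var{ticket}_p,p)$. An attempt \emph{succeeds} if
the condition of line~13 holds for its scan.

\section{Correctness and Effectiveness Analysis}
\label{sec:analysis}

Lemma~\ref{lem:safe} shows that no job is repeated, and Lemma~\ref{lem:helpers}
bounds the number of helpers. Lemma~\ref{lem:target} shows that the target is
reached once enough processes have made their first pass. From these we obtain
termination (Lemma~\ref{lem:term}) and the bound on the failure-free loss
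(Lemma~\ref{lem:loss}). Theorem~\ref{thm:alg} collects the results.

\begin{lemma}
\label{lem:safe}
Algorithm $\Help$ solves the at-most-once problem.
\end{lemma}
\begin{proof}
Suppose that two attempts on job $j$ succeed. Let $p$ take the earlier of the two
scans in line~12 and $q$ the later. If $p=q$, then $j\in\var{done}_p$ at the later
scan. If $p\ne q$, then $p$ set $\var{next}_p$ to $j$ before its scan, and it keeps
this value until $j\in\var{done}_p$. In both cases $j\notin\FREE_q$ at the later
scan, a contradiction.
\end{proof}

\begin{lemma}
\label{lem:helpers}
In every execution at most $\ell$ processes become helpers.
\end{lemma}
\begin{proof}
Suppose that there is a helper, and let $p$ be the one whose final pair
$(\var{ticket}_p,p)$ is largest. Let $q$ be another helper. The sets counted in
line~03 by different processes are ordered by inclusion, since a ticket never
returns to $\bot$. The set counted by $q$ contains $q$ and is no larger than the set
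counted by $p$. Hence $\var{ticket}_q\ne\bot$ at the scan of $p$ in line~03. From
then on $\var{ticket}_q$ is either $0$ or its final value, while the final ticket of
$p$ is positive. So all other helpers are ahead of $p$ whenever $p$ executes
line~08. Since $p$ becomes a helper, there are fewer than $\ell$ of them.
\end{proof}

It follows that line~07 is well defined. There we have $h_p\le\ell$ and
$|\DONE|\le T-1\le n-m-\ell$, so that $|\FREE_p|\ge\ell+1$. Next we bound what the
first pass can leave behind.

\begin{lemma}
\label{lem:target}
In any state in which at least $m-f+\ell$ processes, crashed or not, have completed
line~01, we have $|\DONE|\ge T$.
\end{lemma}
\begin{proof}
Let $W$ be the set of jobs chosen so far in line~07. At the scan on which a process
$p$ bases such a choice, the job has rank at most $\ell$ in $\FREE_p$, and hence
rank at most $m+\ell-1$ in $\tset\setminus\DONE$. The latter rank cannot increase
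while the job stays outside $\DONE$. Therefore $|W\setminus\DONE|\le m+\ell-1$.

Suppose that $p$ has completed line~01 and that $j\in J_p\setminus\DONE$. The
attempt of $p$ on $j$ failed, and it did so because $\var{next}_q=j$ for some
$q\ne p$. As $j\notin J_q$, process $q$ chose $j$ in line~07, so $j\in W$. Thus
every job outside $\DONE$ lies in $W$ or in the share of one of the at most
$f-\ell$ processes that have not completed line~01. There are at most
$(m+\ell-1)+(f-\ell)\lceil n/m\rceil=n-T$ such jobs.
\end{proof}

\begin{lemma}
\label{lem:term}
Algorithm $\Help$ is $f$-terminating.
\end{lemma}
\begin{proof}
Consider a fair execution with at most $f$ crashes in which some correct process
does not terminate. That process stays in the loop forever, so $|\DONE|<T$
throughout. Hence every correct process enters the loop and never leaves it. Choose
a state $s$ by which all crashes have occurred and all correct processes are in the
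loop, and after which no $\var{done}$, $\var{ticket}$ or $\var{helper}$ field
changes.

We first show that some correct process is a helper. Otherwise, the correct process
$q$ with the smallest pair $(\var{ticket}_q,q)$ has at least $\ell$ processes ahead
of it after $s$. All of them have crashed, and all have completed line~01. Together
with the correct processes they make at least $m-f+\ell$ processes that have
completed line~01. Lemma~\ref{lem:target} gives $|\DONE|\ge T$, a contradiction.

Let $p$ be the correct helper with the smallest identifier. Let $U$ be the set of
jobs that, in $s$, are neither in $\DONE$ nor announced by a crashed process. After
$s$ the numbers $h_q$ are constant, and $\FREE_q\subseteq U$ for every correct $q$.
So in an iteration that starts after $s$, a correct helper $q$ chooses a job of rank
at least $h_q$ in $U$. If $q\ne p$, then $h_q>h_p$. Correct processes that are not
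helpers announce nothing in the loop.

Consequently, once every correct process has started an iteration after $s$, the
$h_p$ smallest jobs of $U$ belong to $\FREE_p$ forever. In its next iteration $p$
chooses the job of rank $h_p$ in $U$, and the attempt succeeds. This changes
$\var{done}_p$, contrary to the choice of $s$.
\end{proof}

\begin{lemma}
\label{lem:loss}
The failure-free loss of algorithm $\Help$ is at most $\ell$.
\end{lemma}
\begin{proof}
In a failure-free execution all processes terminate, by Lemma~\ref{lem:term}.
Suppose that job $j\in J_p$ is never performed, and consider the scan in the attempt
of $p$ on $j$ in line~09. At that moment $|\DONE|\ge T$, and $\var{next}_q=j$ for
some $q\ne p$. So $q$ is a helper in the middle of an attempt on $j$ in line~07. It
leaves the loop the next time it executes line~05. Thus every unperformed job is
the last job that some helper chooses in line~07, and Lemma~\ref{lem:helpers}
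completes the proof.
\end{proof}

\begin{theorem}
\label{thm:alg}
For $0\le\ell\le f<m\le n$, algorithm $\Help$ solves the at-most-once problem, is
$f$-terminating, has failure-free loss at most $\ell$, and has effectiveness
\[
E_{\Help}(n,m,f)\ge n-(f-\ell)\lceil n/m\rceil-(m+\ell-1).
\]
\end{theorem}
\begin{proof}
The first three claims are Lemmas~\ref{lem:safe}, \ref{lem:term}
and~\ref{lem:loss}. In a fair execution with at most $f<m$ crashes some process is
correct and therefore terminates. Before doing so it sees $|\DONE|\ge T$.
\end{proof}

\section{A Matching Upper Bound on Effectiveness}
\label{sec:upper}

In this section we prove the right inequality of~\eqref{eq:main}. It is trivial for
$\ell=f$. So we fix $0\le\ell<f<m$ and an $f$-terminating at-most-once algorithm $A$
with failure-free loss at most $\ell$. We write $k=m-f$ and $E=E_A(n,m,f)$.

The idea is to let the adversary start from a \emph{prediction}
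$y\in\mathbb{R}^m$ of how many jobs each process will perform. It first runs the
processes that are predicted to do least, until $k$ of them have terminated. By then
$E$ jobs must have been performed, since all other processes might crash. It then
lets everybody finish. If the first stage involves at most $k+\ell$ processes and
the prediction comes true, then the $k+\ell$ smallest coordinates of $y$ add up to
at least $E$, and the bound follows. We therefore look for a fixed point of the map
from predictions to outcomes.

To make this map continuous we run several adversaries, with nearly equal
predictions, as the simulators of a wait-free protocol
(Section~\ref{ssec:sim}). Each additional simulator may bring one more process into
the first stage. The bound on the failure-free loss will give a fixed point that
involves only $\ell+1$ simulators (Section~\ref{ssec:fix}).

\subsection{The Simulation}
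\label{ssec:sim}

We may assume that $A$ uses a single snapshot object and that each process runs in
\emph{rounds} $1,2,\dots$. In a round the process scans, performs zero or more jobs,
writes its cell, and possibly terminates. What it does is determined by the results
of its scans so far. To obtain this form, implement the registers of $A$ from a
snapshot object and insert idle scans and writes. The implementation is wait-free
and linearizable, so the new algorithm is still an $f$-terminating at-most-once
algorithm, and its effectiveness and failure-free loss are no worse.

There are at most $f+1$ \emph{simulators}, each with an input $u\in\mathbb{R}^m$.
The word \emph{process} always refers to a process of $A$. The simulators share a
set $M$ of records, initially empty. In one step a simulator can add a record or
read all of $M$. (Take $M$ to be the union of the cells of a snapshot object.) The
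records have the forms
\[
\act{admit}(p),\qquad \act{open}(i,p,t,w),\qquad \act{close}(i,p,t,b),\qquad
\act{result}(p,t,w).
\]
Here $i$ is a simulator, $p$ a process, $t$ a round, $w$ a possible result of a scan,
and $b$ a bit. An $\act{open}$ record is \emph{pending} while there is no
$\act{close}$ record with the same $i,p,t$.

For a given value of $M$, let $r(p)$ be the first round of $p$ that has no
$\act{result}$ record. The results of the earlier rounds determine the state of $p$,
the jobs it has performed, and the contents of its cell. We use the following
notation.
\begin{itemize}
\item $\var{view}(M)$ is the vector of the contents of the $m$ cells.
\item $H$ is the set of processes that have terminated.
\item $Q$ is the set of processes that have an $\act{admit}$ record.
\item $B$ is the set of processes that have a pending $\act{open}$ record.
\item $\var{count}(M)\in\mathbb{Z}^m$ is obtained by continuing $A$ from these states
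and cells, in round-robin order and without crashes, until all processes terminate.
Its coordinate $p$ is the total number of jobs performed by $p$, including those of
its first $r(p)-1$ rounds.
\end{itemize}

The protocol is in Figure~\ref{fig:sim}. Lines S6--S8 are the safe agreement
procedure of~\cite{BGLR01}. The admission rule in line~S2 and the output in line~S4
are specific to our purpose.

\begin{figure}[ht]
\hrule\smallskip
{\small
\begin{tabbing}
000\quad\=\qquad\=\kill
{\bf Simulator $i$ with input $u$ repeats:}\\
S1\>read $M$, and compute $r,H,Q,B$ and $w=\var{view}(M)$ from the value read\\
S2\>{\bf if} $|H|<k$ and $|Q\setminus B|<k$ {\bf then}\\
\>\>add $\act{admit}(p)$ for the $p\notin Q$ with the smallest $u_p$, and go to S1\\
S3\>{\bf if} $|H|<k$ {\bf then} $C\gets Q\setminus(B\cup H)$ {\bf else}
   $C\gets\pset\setminus(B\cup H)$\\
S4\>{\bf if} $C=\emptyset$ {\bf then} output $\var{count}(M)$ and halt\\
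S5\>choose the $p\in C$ with the smallest $r(p)$, and let $t=r(p)$\\
S6\>{\bf if} $M$ contains a record $\act{close}(i',p,t,1)$ {\bf then}\\
\>\>take the least such $i'$ and its record $\act{open}(i',p,t,w')$, add
   $\act{result}(p,t,w')$, and go to S1\\
S7\>add $\act{open}(i,p,t,w)$; \ read $M$ again\\
S8\>{\bf if} $M$ contains a record $\act{close}(\cdot,p,t,1)$ {\bf then} add
   $\act{close}(i,p,t,0)$ {\bf else} add $\act{close}(i,p,t,1)$
\end{tabbing}}
\hrule
\caption{The simulation. Tests and outputs use the value of $M$ last read by the
simulator. Ties are broken by process identifier.}
\label{fig:sim}
\end{figure}

A simulator has at most one pending record, and it has none during lines S1--S6.
So if at most $d+1\le f+1$ simulators take steps, then
\begin{equation}
\label{eq:blocked}
|B|\le d\quad\text{at every read in line S1.}
\end{equation}
In particular $|\pset\setminus B|\ge k$, so a process $p\notin Q$ exists whenever
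line~S2 needs one.

We first check that the protocol simulates $A$.

\begin{lemma}
\label{lem:sim}
All $\act{result}$ records for a pair $(p,t)$ carry the same value. At any moment,
the rounds that have a $\act{result}$ record form an execution of $A$. The same
holds for the rounds that ever receive such a record.
\end{lemma}
\begin{proof}
Once a simulator has executed line~S8 for $(p,t)$, a record
$\act{close}(\cdot,p,t,1)$ exists. So each simulator opens $(p,t)$ at most once.
Consider a read that leads to a $\act{result}$ record for $(p,t)$. It contains a
record $\act{close}(\cdot,p,t,1)$, and it contains no pending record for $p$. Any
$\act{open}$ record for $(p,t)$ added after this read can only be closed with
bit~$0$. Hence all such reads contain the same records $\act{close}(\cdot,p,t,1)$,
and they select the same simulator $i'$ and the same value $w'$.

Place the scan of round $t$ of $p$ at the read in line~S1 at which $i'$ computed
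$w'$. Place the rest of the round at the first addition of $\act{result}(p,t,w')$.
At that read $r(p)=t$, so the scan comes after round $t-1$ and before the rest of
round $t$. The writes placed before the scan are exactly those of the rounds whose
results were then in $M$, so the scan correctly returns $w'$. This gives an
execution of $A$. To obtain the execution for a given moment, cut it at that moment
and drop the scans of the unfinished rounds, which affect no other process.
\end{proof}

Since $A$ terminates when there are no crashes, Lemma~\ref{lem:sim} shows that
$\var{count}(M)$ is well defined. Next we show that the simulation is wait-free,
although $A$ need not be.

\begin{lemma}
\label{lem:simterm}
No simulator takes infinitely many steps.
\end{lemma}
\begin{proof}
Suppose that simulator $i$ does. It adds at most $m$ $\act{admit}$ records. It
chooses any pair $(p,t)$ in line~S5 at most twice, since by the end of the second
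time it has added a result for that pair. Hence the rounds $t$ that it chooses tend
to infinity, and the simulated execution is infinite.

Let $F$ be the set of processes that complete only finitely many rounds and do not
terminate. Consider an iteration in which $i$ chooses a round larger than the final
value of $r(q)$ for every $q\in F$. By line~S5, in this iteration
$C\cap F=\emptyset$. Also $H\cap F=\emptyset$. If $|H|<k$, then $C\cup H$ contains
$Q\setminus B$, which has at least $k$ elements because the test in line~S2 failed.
So $|C\cup H|\ge k$ in every case, and $|F|\le f$.

Crash each process of $F$ after its last round. The simulated execution becomes an
infinite fair execution of $A$ with at most $f$ crashes. This is impossible, since
$A$ is $f$-terminating.
\end{proof}

The next lemma contains everything we need to know about the outputs.

\begin{lemma}
\label{lem:outputs}
Consider an execution of the simulation in which at most $d+1\le f+1$ simulators
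take steps and at least one produces an output.
\begin{enumerate}
\item[(a)] Every output $c$ lies in $\{0,\dots,n\}^m$ and satisfies
$n-\ell\le c(\pset)\le n$.
\item[(b)] There are $m-d$ coordinates on which all outputs agree.
\item[(c)] There is a set $S\subseteq\pset$ with $|S|\le k+d$ such that $c(S)\ge E$
for every output $c$. Moreover, for all $p\in S$ and $q\notin S$, some simulator that
takes steps has an input $u$ with $u_p\le u_q$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By Lemma~\ref{lem:sim}, an output lists the numbers of jobs that the processes
perform in a failure-free execution of $A$.

(b) If line~S4 is reached with $|H|<k$, then $|Q\setminus B|\ge k$ and
$C\ne\emptyset$. So a read that leads to an output has $|H|\ge k$ and
$H\supseteq\pset\setminus B$. By~\eqref{eq:blocked}, at least $m-d$ processes have
terminated at the earliest such read. Their numbers of jobs are the same in all
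outputs.

(c) The set $H$ is initially empty and grows by one process at a time. Let $\tau$ be
the moment at which it reaches size $k$, and let $S$ be the value of $Q$ at $\tau$.
Every result added up to $\tau$ stems from a read with $|H|<k$, and so concerns a
process of $S$. Take the execution of $A$ simulated up to $\tau$ and crash the $f$
processes that have not terminated. This is a fair execution with $f$ crashes, in
which only processes of $S$ perform jobs. They therefore perform at least $E$ jobs.
Every output $c$ is computed from a read after $\tau$, so $c(S)\ge E$.

Let $p\in S$ and $q\notin S$. Some simulator admitted $p$ on the basis of a read
before $\tau$. At that read $q\notin Q$, so the input of this simulator satisfies
$u_p\le u_q$.

It remains to bound $|S|$. Among the reads that led to the addition of an
$\act{admit}$ record before $\tau$, take the last. Let $Q_0$ and $B_0$ be the sets
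computed from it. By line~S2,
\[
|Q_0|\le k-1+|B_0|.
\]
Each process of $S\setminus Q_0$ is admitted after this read, on the basis of this
read or an earlier one. So, immediately after this read, each such process has its
own simulator that is about to admit it. These simulators have no pending record,
while at least $|B_0|$ simulators do have one. Hence
$|S\setminus Q_0|\le d+1-|B_0|$. Adding the two inequalities gives $|S|\le k+d$.
\end{proof}

\subsection{The Fixed Point}
\label{ssec:fix}

We use the necessity direction of the asynchronous computability theorem. We state
it for the task whose allowed outputs are those that a given protocol can produce.

\begin{theorem}[Herlihy and Shavit~\cite{HS99}]
\label{thm:act}
Let $K$ be a finite pure $D$-dimensional simplicial complex. Let each vertex be
labeled with one of $D+1$ simulators and an input for it, so that the vertices of
each simplex name distinct simulators. Consider a deterministic wait-free read/write
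protocol for these simulators, with finitely many possible outputs. Then there are a
subdivision $K'$ of $K$ and a map $\mu$ from the vertices of $K'$ to outputs with the
following property. If a simplex $\sigma'$ of $K'$ is contained in a simplex $\sigma$
of $K$, then all values $\mu(v)$, for $v$ a vertex of $\sigma'$, are output in a
single execution in which only the simulators of $\sigma$ take steps, with the inputs
given by $\sigma$.
\end{theorem}

Divide $Y=[0,n]^m$ into unit cubes. Its $d$-skeleton $Y^d$ consists of the points
that have at most $d$ non-integer coordinates. Let
\[
Z=\{y\in Y: n-\ell\le y(\pset)\le n\}.
\]
The slab $Z$ is too thin to contain a unit cube of dimension $\ell+1$. The next lemma
turns this into a fixed point in the $\ell$-skeleton. Recall that $\ell+1\le f<m$.

\begin{lemma}
\label{lem:fixed}
Every continuous map $g:Y^{\ell+1}\to Y^{\ell+1}\cap Z$ with
$g(Y^\ell)\subseteq Y^\ell$ has a fixed point in $Y^\ell$.
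\end{lemma}
\begin{proof}
On the relative interior of an $(\ell+1)$-dimensional unit cube, the sum of the
coordinates ranges over an open interval of length $\ell+1$. So we can choose, in the
relative interior of each such cube, a point outside $Z$. Projecting radially from
these points onto the boundaries of their cubes gives a continuous map
$\rho:Y^{\ell+1}\cap Z\to Y^\ell$ that fixes $Y^\ell\cap Z$ pointwise.

The inclusion $\iota:Y^\ell\to Y^{\ell+1}$ is homotopic to a constant map. Indeed,
$(y,s)\mapsto(1-s)y$ is such a homotopy with values in $Y$. It is cellular at both
ends, and its domain $Y^\ell\times[0,1]$ has dimension $\ell+1$. By cellular
approximation~\cite[Theorem~4.8]{Hatcher02} it can be moved into $Y^{\ell+1}$ with
both ends kept fixed.

The restriction of $g$ to $Y^\ell$ equals $\rho\circ g\circ\iota$. As a map from
$Y^\ell$ to itself it is therefore homotopic to a constant map, and its Lefschetz
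number is~$1$. A continuous self-map of a compact polyhedron with nonzero Lefschetz
number has a fixed point~\cite[Theorem~2C.3]{Hatcher02}.
\end{proof}

We now combine the simulation with the fixed point.

\begin{theorem}
\label{thm:upper}
Let $0\le\ell\le f<m\le n$. If a deterministic read/write algorithm $A$ solves the
at-most-once problem, is $f$-terminating and has failure-free loss at most $\ell$,
then
\[
E_A(n,m,f)\le n-(f-\ell)\,\frac nm .
\]
\end{theorem}
\begin{proof}
As noted above, we may assume $\ell<f$. Fix $\delta>0$. Subdivide the cubical complex
$Y^{\ell+1}$ barycentrically, at least once, until all simplices have diameter at
most $\delta$ in the maximum norm. The resulting complex $K$ is pure of dimension
$\ell+1$, and it triangulates $Y^\ell$ by a subcomplex. Each vertex $u$ of $K$ is the
barycenter of a face of the preceding complex. If that face has dimension $i$, label
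the vertex with simulator $i$ and input $u\in\mathbb{R}^m$. This uses
$\ell+2\le f+1$ simulators, and the vertices of a simplex name distinct ones.

By Lemmas~\ref{lem:simterm} and~\ref{lem:outputs}(a), Theorem~\ref{thm:act} applies to
the simulation. Take $K'$ and $\mu$ from it, and extend $\mu$ affinely over each
simplex of $K'$ to a continuous map $g:Y^{\ell+1}\to\mathbb{R}^m$. For
$d\in\{\ell,\ell+1\}$, every point $y\in Y^d$ lies in a simplex of $K'$ that is
contained in a simplex of $K$ of dimension at most $d$. Hence:
\begin{quote}
$(*)$ For $y\in Y^d$, the point $g(y)$ is a convex combination of outputs of a single
execution in which at most $d+1$ simulators take steps, all with inputs within
distance $\delta$ of $y$.
\end{quote}
By Lemma~\ref{lem:outputs}(a) and the convexity of $Z$, we have $g(y)\in Z$. By
Lemma~\ref{lem:outputs}(b), at least $m-d$ coordinates of $g(y)$ are integers, so
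$g(y)\in Y^d$. Lemma~\ref{lem:fixed} now gives a point $y\in Y^\ell$ with $g(y)=y$.

Apply Lemma~\ref{lem:outputs}(c), with $d=\ell$, to the execution that $(*)$ provides
for this point. We obtain a set $S$ such that
\[
|S|\le k+\ell,\qquad y(S)\ge E,\qquad
y_p\le y_q+2\delta\quad\text{for all }p\in S,\ q\notin S.
\]
Summing the last inequality over all such pairs gives
\[
(m-|S|)\,y(S)\le|S|\,\bigl(y(\pset)-y(S)\bigr)+2\delta m^2 .
\]
Since $y=g(y)\in Z$, we have $y(\pset)\le n$. Therefore
\[
E\le y(S)\le\frac{|S|}{m}\,y(\pset)+2\delta m\le(m-f+\ell)\,\frac nm+2\delta m .
\]
As $\delta>0$ was arbitrary, the theorem follows.
\end{proof}

Theorems~\ref{thm:alg} and~\ref{thm:upper} together prove~\eqref{eq:main}. The proof
of Theorem~\ref{thm:upper} only counts jobs and never looks at their identities. So
the bound also holds if the jobs are interchangeable and the sole safety requirement
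is that at most $n$ are performed in total, as with doses drawn from a fixed
allowance.

For algorithms of nearly optimal effectiveness we obtain the least possible
failure-free loss exactly.

\begin{corollary}
\label{cor:exact}
Let $1\le f<m$. Every deterministic $f$-terminating read/write at-most-once algorithm
$A$ with $E_A(n,m,f)>n-n/m$ has failure-free loss at least $f$. If $n>2fm$, then some
wait-free algorithm of this kind has failure-free loss exactly $f$.
\end{corollary}
\begin{proof}
The first claim is Theorem~\ref{thm:upper} with $\ell=f-1$. For the second, let
processes $1,\dots,f+1$ run the $(f+1)$-process version of $\mathrm{Help}_{f,f}$ on all
$n$ jobs, and let the other processes terminate at once. By Theorem~\ref{thm:alg}, this
algorithm is wait-free, has failure-free loss at most $f$, and performs at least
$n-2f>n-n/m$ jobs under at most $f$ crashes.
\end{proof}

In particular, if $\beta\ge m$ and $n>m(\beta+m-2)$, then $\KK_\beta$ leaves at least
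$m-1$ jobs undone in some failure-free execution. This remains true if it is followed
by any deterministic wait-free read/write phase that safely collects leftover jobs.

\section{One Algorithm for Every Number of Crashes}
\label{sec:allf}

Algorithm $\Help$ is tuned to one value of $f$. For each $f\ge1$ and $n>2m^2$,
Theorem~\ref{thm:alg} shows that a failure-free loss of a single job suffices to exceed
the trivial effectiveness $(m-f)n/m$. We now show that a wait-free algorithm that
exceeds it for all $f\ge1$ must have failure-free loss at least $m-1$. The proof is a
reduction from \emph{strong symmetry breaking}.

\begin{theorem}[see Attiya and Paz~\cite{AP16}]
\label{thm:ssb}
For $m\ge2$ there is no deterministic wait-free read/write protocol in which each of $m$
processes outputs a bit and the following two conditions hold. Whenever a nonempty set
of processes take steps and all of them output, at least one outputs~$1$. Whenever all
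$m$ processes output, at least one outputs~$0$.
\end{theorem}

\begin{theorem}
\label{thm:allf}
Let $A$ be a deterministic wait-free read/write at-most-once algorithm with failure-free
loss at most $m-2$. Then $E_A(n,m,f)\le(m-f)n/m$ for some $f\in\{1,\dots,m-1\}$.
\end{theorem}
\begin{proof}
Suppose not. Since $m\lfloor n/m\rfloor\ge n-m+1$, there are integers
$0\le a_p\le\lfloor n/m\rfloor$ with $a(\pset)=n-m+1$. Let each process $p$ run $A$ to
termination and then output~$1$ if it has performed more than $a_p$ jobs, and $0$
otherwise. This protocol is wait-free.

Suppose that the processes that take steps form a nonempty proper subset $S$ of $\pset$,
and that all of them output. Regard the other $m-|S|$ processes as crashed. By our
assumption, more than $|S|n/m\ge a(S)$ jobs are performed, so some process outputs~$1$.

If all processes output, then the number of jobs performed is at least
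$n-m+2=a(\pset)+1$ and at most $n=a(\pset)+m-1$. By the first bound some process
outputs~$1$, and by the second some process outputs~$0$. This contradicts
Theorem~\ref{thm:ssb}.
\end{proof}

\section{Conclusions}
\label{sec:conclude}

For deterministic read/write algorithms that terminate under $f$ crashes, we determined
the best effectiveness compatible with a failure-free loss of $\ell\le f$ jobs. It is
$n-(f-\ell)n/m$, up to an additive term of at most $m+f-1$. The trivial algorithm lies
at one end of this trade-off. Algorithms of nearly optimal effectiveness lie at the
other, where at least $f$ jobs are lost in some execution in which nothing fails.

Several questions remain. The upper bound applies to wait-free algorithms for every $f$,
but for $0<\ell<f<m-1$ our matching algorithm is only $f$-terminating. We do not know
whether a wait-free algorithm can do as well in this range. Theorem~\ref{thm:allf} shows
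that the guarantees for different values of $f$ constrain one another, and it would be
interesting to describe all sequences $E_A(n,m,0),\dots,E_A(n,m,m-1)$ that one wait-free
algorithm can achieve. Finally, we leave open the exact additive term
in~\eqref{eq:main}, and whether the wait-free trade-off can be achieved with the optimal
work that the iterated algorithm of~\cite{KK13} attains for small $m$.

\end{document}
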